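\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\CX}{\mathrm{CX}}
\newcommand{\CZ}{\mathrm{CZ}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Graph-State Distribution Through a Quantum Switch:\\
A Short Proof of the Memory Limit and Its Achievability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a quantum switch that must deliver a known graph state to $n$ users exactly, using noiseless local operations, classical communication, and one Bell pair per user. The pairs arrive in an unknown order. Hu \textit{et al.}\ recently proved that the least number of qubits the switch can keep between arrivals is the cut-rank of the set of users already served, and that one online protocol meets this limit at every stage. Their proof develops mirror operators and canonical forms for stabilizer purifications, and then treats three kinds of transition separately.

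We give a short proof that uses only the amplitudes of the graph state and linear algebra. The switch stores a basis of the parities that the remaining users will need. At every arrival it applies a phase, changes the basis, and measures at most two surplus qubits. One identity between binary vector spaces justifies this update in all cases. As in the original result, the protocol uses only Clifford operations and no ancillas, and the only user who acts is the arriving one. A suitable choice of bases also reduces the classical running time from $O(n^4)$ to $O(n^3)$.
\end{abstract}

\section{Introduction}
A quantum switch turns Bell pairs, each shared with one remote user, into a multipartite state of the users. The pairs are created at random times, so the switch has to hold quantum information while it waits. Memory is scarce and noisy, which makes it natural to ask how little of it suffices. The Factory protocol \cite{avis} stores every pair until the last one arrives. Piecemaker \cite{piecemaker} frees some qubits earlier when the target is a graph state.

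Recently, Hu \textit{et al.}\ \cite{hu} determined the optimum. Their main result is that, once a set $A$ of users has been served, the minimum memory is the binary rank $r_A$ of the adjacency matrix between $A$ and its complement. Moreover, a polynomial-time protocol attains this value after every arrival without knowing the future order. Most of their proof concerns achievability. It attaches a switch-side mirror to each logical Pauli operator, brings minimal stabilizer purifications to a canonical form, and classifies how the reduced stabilizer group grows. It then builds a different circuit according to whether $r_A$ rises, stays fixed, or falls. In this paper, we write the intermediate state down explicitly, after which none of these steps is needed.

Our argument draws on several earlier ideas. Li \textit{et al.}\ \cite{li} showed that cut-ranks determine the number of emitters needed to generate a photonic graph state in a prescribed order. Closest to our invariant is the forward construction of Ghanbari and Lo \cite{ghanbari} in that model. They associate the emitters with a basis of the row space of the cut matrix, and update the state by graph operations chosen through a case analysis. The classical analogue is the partial-syndrome trellis of a linear code \cite{bcjr}. We describe states by quadratic forms, as in \cite{dehaene}. Labeling qubits by parities and erasing them by $X$ measurements is a technique from quantum linear network coding \cite{kobayashi,debeaudrap}. What we add is the observation, in \eqref{eq:key} below, that only two specific parities ever need to be erased, and that both can be erased without involving any earlier user.

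The paper contains the following.
\begin{itemize}
\item We derive the lower bound of \cite{hu} for arbitrary pure states by counting product terms. This is the standard monotonicity of Schmidt rank \cite{lo}, combined for graph states with the rank formula of \cite{hein}. Both proofs are included.
\item We prove achievability for all graphs and all arrival orders with a single three-step update. This is the main simplification.
\item We show that the update can be carried out with at most $3r_A$ two-qubit gates, and the whole protocol in $O(n^3)$ classical time. This refinement is not needed for the result of \cite{hu}.
\end{itemize}

\textit{Notation:} Bits are added in $\F$. We write $V=\{1,\ldots,n\}$ and $\bar A=V\setminus A$. A \emph{parity} on $A$ is a linear form over $\F$ in the variables $x_a$, $a\in A$. It is also a parity on any larger set. For a list $F=(f_1,\ldots,f_k)$ of parities, $F(x)$ is the bit string $(f_1(x),\ldots,f_k(x))$. The Hadamard gate is $H$.

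\section{Problem Formulation}
\subsection{Quantum Network Model}
We work in the model of \cite{hu}. Let $G=(V,E)$ be a simple graph with adjacency matrix $\Gamma$. For $A\subseteq V$, define the \emph{edge form} and the \emph{cut-rank} by
\begin{align}
e_A(x)\defeq\sum_{\{a,b\}\in E,\ a,b\in A}x_ax_b,
\qquad
r_A\defeq\rank_{\F}\Gamma[A,\bar A].
\end{align}

\begin{definition}[Graph State]
The graph state of $G$ is
\begin{align}
\ket{G}\defeq\prod_{\{a,b\}\in E}\CZ_{ab}\ket{+}^{\otimes n}
=2^{-n/2}\sum_{x\in\F^V}(-1)^{e_V(x)}\ket{x}.\label{eq:graph}
\end{align}
\end{definition}

The target is known in advance, and the nodes initially share no entanglement. The users arrive in an arbitrary, unknown order. When user $v$ arrives, a Bell pair $(\ket{00}+\ket{11})/\sqrt2$ appears on the user's qubit $u_v$ and a switch qubit $m_v$. Simultaneous arrivals are treated one at a time, in any order. The switch may apply $\CZ$, $\CX$ and single-qubit Clifford gates, and may make single-qubit Pauli measurements. Users may perform only the single-qubit operations. Operations are noiseless, and classical communication is free.

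After processing the users in $A$, the switch keeps $q_A$ qubits, its \emph{persistent memory}, and discards the rest. A protocol is \emph{exact} if $u_1,\ldots,u_n$ end in the target state with probability one. It is \emph{online} if no action depends on future arrivals.

\subsection{Existing Protocols}
Factory has $q_A=|A|$ until the last arrival. Piecemaker does the same until $A$ contains a vertex cover of a graph that is local-Clifford equivalent to $G$, and from then on stores the qubits of such a cover. The stabilizer-transition protocol of \cite{hu} has $q_A=r_A$.

One could also reach $q_A=r_A$ by keeping the undelivered part of $\ket G$ compressed to its Schmidt rank. At each arrival the switch would decompress it, teleport one qubit, and compress again (compare \cite{yamasaki}). However, this occupies at least $|\bar A|$ qubits during the update, even if $r_A=1$. The protocol of \cite{hu} is stronger, since it works \emph{in place} on the $r_A$ stored qubits and $m_v$. We prove this stronger statement.

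\section{Memory Required at the Switch}
\subsection{Arbitrary Pure States}
Let $\rho_A$ be the reduced state of the target on $A$. The following bound holds even if every node may perform arbitrary local operations.

\begin{theorem}\label{thm:lower}
Every exact protocol for a pure target $\ket\psi$ satisfies, after processing any set $A$,
\begin{align}
q_A\geq\left\lceil\log_2\rank_{\mathbb C}\rho_A\right\rceil.
\end{align}
\end{theorem}

\begin{proof}
Expand all local operations, including preparations and discards, into Kraus operators. Follow any sequence of these operators that has nonzero probability, so that the state is a vector throughout. When $A$ has just been processed, the users in $\bar A$ have not yet used a link, and are in some state $\ket\beta$ unentangled with the rest. Expanding the switch memory in the computational basis, the vector is
\begin{align}
\sum_{y\in\F^{q_A}}\ket{\alpha_y}_A\otimes\big(\ket{y}_{\rm switch}\ket{\beta}_{\bar A}\big).
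\end{align}
Each later Kraus operator acts on one side of the displayed tensor product, and each later Bell pair lies entirely on the right side. Hence the final vector is a sum of at most $2^{q_A}$ product vectors across $A|\bar A$. By exactness it is a nonzero multiple of $\ket\psi$, so $\rank_{\mathbb C}\rho_A\leq2^{q_A}$.
\end{proof}

\subsection{Graph States}
\begin{corollary}\label{cor:lower}
Every exact protocol for $\ket G$ has $q_A\geq r_A$.
\end{corollary}

\begin{proof}
For $x\in\F^A$ and $y\in\F^{\bar A}$, we have $e_V(x,y)=e_A(x)+e_{\bar A}(y)+y^T\Gamma[\bar A,A]x$. Remove the sign $(-1)^{e_{\bar A}(y)}$ and apply $H$ to each qubit of $\bar A$. This unitary on $\bar A$ turns $\ket G$ into
\begin{align}
2^{-|A|/2}\sum_{x\in\F^A}(-1)^{e_A(x)}\ket{x}\ket{\Gamma[\bar A,A]x}.\label{eq:cut}
\end{align}
The linear map $x\mapsto\Gamma[\bar A,A]x$ takes $2^{r_A}$ values, each equally often. Grouping the terms by this value gives a Schmidt decomposition with $2^{r_A}$ equal coefficients. Thus $\rho_A$ has rank $2^{r_A}$ and entropy $r_A$, and Theorem~\ref{thm:lower} applies.
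\end{proof}

\section{Achieving the Memory Bound via Stored Parities}
The second register in \eqref{eq:cut} holds $|\bar A|$ parities, of which only $r_A$ are independent. The switch will store a basis of their span.

\subsection{The Intermediate State}
For $w\in\bar A$, let $\ell_w^A$ be the parity of the processed neighbors of $w$, and let $W_A$ be the span of these parities:
\begin{align}
\ell_w^A\defeq\sum_{a\in A}\Gamma(a,w)\,x_a,
\qquad
W_A\defeq\spn\{\ell_w^A: w\in\bar A\}.
\end{align}
The coefficient vectors of the $\ell^A_w$ are the columns of $\Gamma[A,\bar A]$, so $\dim W_A=r_A$.

\begin{definition}
For a list $F$ of parities on $A$, let
\begin{align}
\ket{A;F}\defeq2^{-|A|/2}\sum_{x\in\F^A}(-1)^{e_A(x)}\ket{x}_{\rm users}\ket{F(x)}_{\rm switch}.
\end{align}
We say that the $j$th switch qubit \emph{stores} the $j$th parity of $F$.
\end{definition}

\subsection{Single-User Update}
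\begin{theorem}\label{thm:main}
For every graph $G$, there is an exact online protocol for $\ket G$ that has $q_A=r_A$ at every stage, for all arrival orders and all measurement outcomes. To process user $v$, the switch acts only on its stored qubits and $m_v$, using $\CZ$, $\CX$ and $X$ gates and at most two $X$ measurements. The only operation on the user side is a Pauli correction on $u_v$. The total classical running time is $O(n^4)$.
\end{theorem}

\begin{proof}
We maintain the following invariant: \emph{after $A$ has been processed, the state is $\ket{A;F}$ for a known basis $F$ of $W_A$.} This state has $r_A$ switch qubits. The invariant holds trivially for $A=\emptyset$. For $A=V$, the list $F$ is empty and the state is $\ket G$ by \eqref{eq:graph}.

Suppose that the invariant holds for $A$ and that user $v$ arrives. Put $A'=A\cup\{v\}$ and $\ell=\ell_v^A$. By the definitions,
\begin{align}
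e_{A'}=e_A+x_v\ell,
\qquad
\ell_w^{A'}=\ell_w^A+\Gamma(v,w)\,x_v\quad(w\notin A').\label{eq:update}
\end{align}
Therefore
\begin{align}
W_A+\spn\{x_v\}=W_{A'}+\spn\{x_v,\ell\},\label{eq:key}
\end{align}
since each side is spanned by $x_v$, $\ell$, and the $\ell_w^A$ with $w\notin A'$. The new Bell pair is $2^{-1/2}\sum_{x_v}\ket{x_v}_{u_v}\ket{x_v}_{m_v}$, so the joint state is
\begin{align}
2^{-|A'|/2}\sum_{x\in\F^{A'}}(-1)^{e_A(x)}\ket{x}\ket{F(x),x_v}.
\end{align}

\emph{Step 1: Add the edges from $v$ to $A$.}
Since $\ell\in W_A$, it is the sum of some parities in $F$. The switch applies $\CZ$ between $m_v$ and each qubit that stores one of them. This multiplies the term $x$ by $(-1)^{x_v\ell(x)}$. By \eqref{eq:update}, the state becomes $\ket{A';(F,x_v)}$.

\emph{Step 2: Change the basis.}
The list $(F,x_v)$ is a basis of the space in \eqref{eq:key}, because $F$ does not involve $x_v$. By the right side of \eqref{eq:key}, any basis $F'$ of $W_{A'}$ extends to a basis $(F',D)$ of the same space with $D\subseteq\{x_v,\ell\}$. Over $\F$, Gaussian elimination passes from one basis to another by repeatedly adding one member to another (a swap is three additions). A $\CX$ gate performs exactly this addition on the stored parities. Hence the switch can produce $\ket{A';(F',D)}$.

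\emph{Step 3: Erase $D$.}
The switch measures the qubits storing $D$ in the $X$ basis and discards them. On a qubit storing $f$, outcome $b\in\F$ multiplies the term $x$ by $\bra{b}H\ket{f(x)}=(-1)^{bf(x)}/\sqrt2$. Let $s$ and $t$ be the outcomes for $x_v$ and $\ell$, respectively, with the value $0$ for a parity not in $D$. The state is now
\begin{align}
2^{-|A'|/2}\sum_{x\in\F^{A'}}(-1)^{e_A(x)+(x_v+t)\ell(x)+sx_v}\ket{x}\ket{F'(x)}.
\end{align}
User $v$ applies $Z^s$, which removes $sx_v$. The remaining exponent is $e_{A'}(\tilde x)$, where $\tilde x$ is $x$ with $x_v$ replaced by $x_v+t$; here we use that $e_A$ and $\ell$ do not involve $x_v$. Next, user $v$ applies $X^t$, and the switch applies $X^t$ to each qubit whose parity contains $x_v$. This sends $\ket{x}\ket{F'(x)}$ to $\ket{\tilde x}\ket{F'(\tilde x)}$. Summing over $\tilde x$ in place of $x$, we obtain $\ket{A';F'}$, which restores the invariant.

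The update depends only on $G$, $A$, $F$, $v$ and the outcomes, so it is online. Its gates are found by a constant number of Gaussian eliminations on binary matrices with $O(n)$ rows and columns. This takes $O(n^3)$ time per arrival and $O(n^4)$ in total.
\end{proof}

Theorem~\ref{thm:lower}, Corollary~\ref{cor:lower} and Theorem~\ref{thm:main} together give the main result of \cite{hu}.

\begin{remark}
Comparing the two bases in Step 2 gives $r_{A'}=r_A+1-|D|$. The three transitions of \cite{hu} thus correspond to $|D|=0,1,2$. The proof does not distinguish among them, and it needs no separate treatment of the first user or of isolated vertices.
\end{remark}

\begin{remark}
Every pure stabilizer state equals $(C_1\otimes\cdots\otimes C_n)\ket G$, up to phase, for some graph $G$ and single-qubit Clifford gates $C_v$ \cite{vandennest}. The protocol never returns to a processed user, so user $v$ can apply $C_v$ right after Step 3. Local gates preserve the rank of $\rho_A$. Hence the bound of Theorem~\ref{thm:lower} is attained for every pure stabilizer target.
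\end{remark}

\section{Illustrative Example}
Table~\ref{tab:example} runs the protocol on the example used in \cite{hu}, the path $1-2-3-4$ with arrival order $(4,3,1,2)$. Between arrivals the switch holds one qubit, which stores $x_4$, then $x_3$, and then $x_1+x_3$. The whole run uses three two-qubit gates.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c|c}
$v$ & $\ell$ & Steps 1--2 & Kept ($F'$) & Measured ($D$) & Correction\\ \hline
$4$ & $0$ & none & $x_4$ on $m_4$ & none & none\\
$3$ & $x_4$ & $\CZ_{m_3m_4}$ & $x_3$ on $m_3$ & $\ell$ on $m_4$ & $X_{u_3}^tX_{m_3}^t$\\
$1$ & $0$ & $\CX_{m_1\to m_3}$ & $x_1+x_3$ on $m_3$ & $x_1$ on $m_1$ & $Z_{u_1}^s$\\
$2$ & $x_1+x_3$ & $\CZ_{m_2m_3}$ & none & $x_2$ on $m_2$, $\ell$ on $m_3$ & $X_{u_2}^tZ_{u_2}^s$
\end{tabular}
\caption{The four updates for the path. In each row, $s$ and $t$ are the outcomes of that update.}
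\label{tab:example}
\end{table}

\section{Performance Evaluation}
The memory and storage-time comparisons with Factory and Piecemaker in \cite{hu} use only the equality $q_A=r_A$, so they apply unchanged to our protocol. We now use the freedom in Step 2 to reduce its cost. Let $r_{\max}$ be the largest value of $r_A$ along the arrival order.

\begin{theorem}\label{thm:cost}
The bases in Theorem~\ref{thm:main} can be chosen online so that the update from $A$ to $A'$ uses at most $3r_A$ two-qubit gates and $O(n(r_A+1))$ classical time. The total classical time is then $O(n^2(r_{\max}+1))$, which is $O(n^3)$.
\end{theorem}

\begin{proof}
We keep $F$ of the form $(\ell_w^A)_{w\in B}$ for a set $B\subseteq\bar A$. We also keep a table whose row $w\in\bar A$ lists the coordinates of $\ell_w^A$ in the stored basis, with one column per switch qubit. Initially $B$ is empty and the table has no columns.

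When $v$ arrives, row $v$ specifies the gates of Step 1. Delete this row and append the column $(\Gamma(v,w))_{w\notin A'}$ for $m_v$. By \eqref{eq:update}, the table now expresses each $\ell_w^{A'}$ in the basis $(F,x_v)$. After each subsequent $\CX$ gate, we keep it correct by adding the target's column to the control's column, in $O(n)$ time.

For Step 2, first apply $\CX$ from $m_v$ to the qubit of each $w\in B$ adjacent to $v$. The qubit of every $w\in B\setminus\{v\}$ then stores $\ell_w^{A'}$. Call the other qubits \emph{spare}. They store $x_v$ and, if $v\in B$, also $\ell$. While some row $w$ has a $1$ in the column of a spare qubit, add into that qubit all the other qubits with a $1$ in row $w$. This takes at most $r_A$ gates. The qubit then stores $\ell_w^{A'}$ and ceases to be spare.

When the loop stops, the spare columns are zero. The other qubits therefore store independent parities of the form $\ell_w^{A'}$ that span $W_{A'}$, and we take these as $F'$. The spare qubits store $D\subseteq\{x_v,\ell\}$, and we delete their columns. For Step 3, note that $\ell_w^{A'}$ contains $x_v$ exactly when $\Gamma(v,w)=1$.

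If $v\notin B$, the loop runs at most once, and there are at most $r_A+r_A+r_A$ two-qubit gates. If $v\in B$, Step 1 uses one gate and the loop runs at most twice, for a total of at most $1+(r_A-1)+2r_A=3r_A$. Each gate, each search of the spare columns, and Step 3 take $O(n)$ classical time. Summing over the $n$ arrivals gives the total.
\end{proof}

\section{Conclusion}
We gave an elementary proof that the cut-rank is the minimum persistent memory for exact graph-state distribution through a switch, and that it can be attained online and in place. The switch stores a basis of the parities across the current cut. By \eqref{eq:key}, an arrival makes at most two parities redundant, namely the new user's bit and the parity of that user's processed neighbors. Measuring them leaves only Pauli errors, which the new user and the switch correct on their own.

\end{document}
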